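# On the existence of weights and barriers with polylogarithmic iteration bounds for interior point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central region of Sturm and Zhang is a cone of weighted central paths. We prove that it always contains a short one. Take any linear program with $n$ variables, a point on its central path, an accuracy $\epsilon\in(0,1)$ and an integer $1\le k\le n$. Then at most $k$ of the unit weights can be raised, by at most $k$ in total, so that full primal-dual Newton steps reduce the duality gap by the factor $\epsilon$ in $\mathcal O(\ln^2(1+k)+(n/k)\ln^2(2/\epsilon))$ iterations. For a region of fixed width, no power of $n$ remains. When $\ln(1/\epsilon)$ lies between a constant and $\sqrt n$, the smaller of the second term and the classical bound is optimal for tracing a single path of the region.

The weights necessarily depend on the objective, but a general barrier need not. Every convex body with a $\nu$-self-concordant barrier has an explicit $\mathcal O(\nu^4)$-self-concordant barrier on which path following with extrapolation, started at the analytic center, optimizes every linear objective to relative accuracy $\epsilon$ in $\mathcal O(\ln(2\nu/\epsilon))$ Newton steps.

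These are bounds on iterations, not on running time. The weights come from a fixed point theorem, and evaluating the barrier is itself a centering problem.

**Key words:** Linear programming, central region, weighted central path, iteration complexity, self-concordant barrier.

## 1. Introduction

We study the pair of linear programs

$$\text{(P)}\quad \min\{c^{\rm T}x \mid Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad \max\{b^{\rm T}y \mid A^{\rm T}y+s=c,\ s\ge0\},$$

in which $A$ has $m$ independent rows and $n$ columns, and both programs are strictly feasible. The map $(x,s)\mapsto v=\sqrt{xs}$ is a bijection from the strictly feasible pairs onto the positive orthant [11], and $\|v\|^2$ is the duality gap. In this $v$-space the central path is the ray through the all-one vector $e$. The path with weights $w>0$ is the ray through $\sqrt w$.

Sturm and Zhang [17] proposed to aim Newton steps at the *central region*

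$$\mathcal C(\theta)=\{v \mid \min_i v_i\ge\theta\|v\|/\sqrt n\},\qquad 0<\theta\le1 .$$

For every fixed $\theta$ they obtained the bound $\mathcal O(\sqrt n\ln(1/\epsilon))$ that was known for the central path $\mathcal C(1)$; see also Ai and Zhang [1]. Their experiments needed markedly fewer iterations with $\theta<1$. The theory, however, shows only that the extra room does no harm, and the standard bounds for weighted paths get worse as the weights move away from $e$ [10]. We ask whether the region contains paths that are actually better than the central path.

Earlier work gives little reason to expect this in general. Redundant constraints can make the central path long [7]. The weights of Lee and Sidford [12] replace $\sqrt n$ by $\sqrt m$, up to logarithmic factors. The universal and entropic barriers [15, 4] also give $\sqrt m$, even though the cost of evaluating them is disregarded. Smaller powers are known for special problems, such as unit capacity flows [13] and quadratic programs with symmetric M-matrices [18]. Moreover, there is a family of programs on which path following fails to be strongly polynomial whichever self-concordant barrier is used [3]. One might expect a similar family that forces a power of the dimension on all weights, or on all barriers, when $\ln(1/\epsilon)$ is moderate.

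We show that there is none. Our results are as follows.

1. Given a starting point on the central path and an accuracy $\epsilon$, every linear program has a ray in $\mathcal C(\sqrt{n/(n+k)})$, $1\le k\le n$, that is approached in $\mathcal O(\ln^2(1+k))$ full Newton steps and then traced in $\mathcal O((n/k)\ln^2(2/\epsilon))$ such steps (Theorem 2.1). At most $k$ weights differ from 1. Thus, reweighting one percent of the variables suffices for a polylogarithmic bound.

2. Let $\ell=\ln(1/\epsilon)$ lie between a constant and $\sqrt n$. In the worst case, tracing the best ray of this region takes $\Theta(\min\{\sqrt n\,\ell,\ n\ell^2/k\})$ straight steps. If the ray is chosen before the objective, it takes $\Theta(\sqrt n\,\ell)$ steps (Theorem 3.1).

3. Every convex body in $\mathbb R^m$ has one self-concordant barrier, with parameter $\mathcal O(m^4)$, on which every linear objective is optimized from the analytic center in $\mathcal O(\ln(2m/\epsilon))$ iterations. An iteration consists of one extrapolation and one Newton step (Theorem 4.1).

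We count iterations in exact arithmetic, and we do not obtain a faster algorithm. In the first result the iterations are the ordinary ones, but the weights are only shown to exist. In the third result the barrier is explicit, but its derivatives are expensive.

Several ingredients are borrowed. Raising the weights of the coordinates that obstruct a step is an idea of Mądry [13], and the weights of [12] also satisfy a fixed point equation. In those papers the weights respond to the current iterate. Here one fixed point condition is imposed on the entire run. Our lower bound uses repeated constraints, in the spirit of [7], and counts line segments, as in [2]. Extrapolation along a barrier trajectory goes back to Fiacco and McCormick [8].

Sections 2, 3 and 4 prove the three results in turn. Products, quotients, square roots, absolute values and inequalities of vectors are taken componentwise. A norm without subscript is Euclidean.

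### 1.1. Full Newton steps in the v-space

Let $x,s>0$, $v=\sqrt{xs}$, $d=\sqrt{x/s}$ and $D={\rm diag}(d)$. For a target $f>0$, decompose $2(f-v)=p_x+p_s$, where $p_x$ lies in the kernel of $AD$ and $p_s$ is orthogonal to that kernel. The Newton directions are $\Delta x=dp_x$ and $\Delta s=p_s/d$. They preserve the equality constraints. Put $q=(p_x-p_s)/2$. Since $p_x\perp p_s$,

$$\|q\|=\|f-v\|. \tag{1}$$

The full step leads to

$$x+\Delta x=d(f+q),\qquad s+\Delta s=(f-q)/d, \tag{2}$$

and for $0\le t\le1$ we have

$$(x+t\Delta x)(s+t\Delta s)=(v+t(f-v))^2-t^2q^2. \tag{3}$$

This is the direction of [10, 17]; full steps of this form were analyzed by Darvay [5].

### 1.2. Tracing a ray

With unrestricted search directions, the existence of a short run is trivial, because one suitable direction leads straight to an optimal pair. We therefore consider a fixed ray. For $w>0$ and $\Gamma\ge1$, let $\mathcal T(w,\Gamma)$ be the set of strictly feasible pairs with

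$$\max_i\,(x_is_i/w_i)\le\Gamma\min_i\,(x_is_i/w_i).$$

A method *traces* the ray through $\sqrt w$ if the polygonal curve joining its iterates stays in this tube for a constant $\Gamma$.

For an integer $1\le k\le n$, let

$$\Omega=\{u\in\mathbb R^n\mid u\ge0,\ e^{\rm T}u\le k\},\qquad \theta_k=\sqrt{n/(n+k)}.$$

The rays of $\mathcal C(\theta_k)$ are exactly the rays through $\sqrt{e+u}$ with $u\in\Omega$. Indeed, these vectors belong to the region, and every nonzero vector of the region takes this form once its smallest component is scaled to 1.

## 2. A short ray in the central region

Let $(x^0,s^0)$ lie on the central path. Such a point is available, for instance, in the self-dual formulation [19]. After scaling $c$ we may assume $v^0=e$, so that the initial gap is $n$.

### 2.1. The targets and the algorithm

Fix $\epsilon\in(0,1)$ and put

$$J=\lceil 8\ln^2(1+k)\rceil,\quad K=\Big\lceil \frac{20n}{k}\ln^2\frac2\epsilon\Big\rceil,\quad \beta=\frac{\ln(1+k)}{2J},\quad \alpha=\frac{\ln(2/\epsilon)}{2K}.$$

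Note that $\alpha\le1/(40\ln2)<0.04$. For $u\in\Omega$, define scalars $\sigma_j$ and targets $f^j$ by

$$\sigma_j=\exp(\beta j),\qquad f^j=\sqrt{e+(\sigma_j^2-1)u/k}\qquad(0\le j\le J),$$

$$\sigma_j=\exp(-\alpha)\sigma_{j-1},\qquad f^j=\exp(-\alpha)f^{j-1}\qquad(J<j\le J+K).$$

All targets lie in $\mathcal C(\theta_k)$. They move from $f^0=e$ to $f^J=\sqrt{e+u}$ and then descend along the ray.

**Algorithm 1.**

*Input:* $(A,b,c)$, the pair $(x^0,s^0)$, the parameters $k$ and $\epsilon$, and a vector $u\in\Omega$.

*Step $j$, for $j=1,\dots,J+K$.* Obtain $(x^j,s^j)$ from $(x^{j-1},s^{j-1})$ by the full step (2) with target $f^j$.

There is no line search or correction, so for an arbitrary $u$ the iterates may leave the orthant. We first record two properties of the targets.

**Lemma 2.1.** *For every $u\in\Omega$ and all $i,j$,*

$$\frac{u_i}{(f_i^j)^2}\le\frac{k}{\sigma_j^2},\qquad \frac1{(f^j_i)^2}\le\frac{1+k}{\sigma_j^2}. \tag{4}$$

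*Moreover,*

$$\sum_{j=1}^{J+K}\frac{\|f^j-f^{j-1}\|^2}{\sigma_j^2}<\frac1{16}. \tag{5}$$

**Proof:** Let $j\le J$ and $t=(\sigma_j^2-1)/k$. The function $z/(1+tz)$ increases with $z\ge0$, and $u_i\le k$. This gives the first inequality of (4). The second follows from $f^j\ge e$ and $\sigma_j^2\le1+k$. For $j>J$ we have $f^j/\sigma_j=f^J/\sigma_J$, so (4) remains true.

For $t>t'\ge0$, the function

$$\frac{(\sqrt{1+tz}-\sqrt{1+t'z})^2}{z}=\frac{(t-t')^2}{(\sqrt{1/z+t}+\sqrt{1/z+t'})^2}$$

increases with $z>0$. Comparing $z=u_i$ with $z=k$, we find for $1\le j\le J$ that

$$\|f^j-f^{j-1}\|^2\le\sum_i\frac{u_i}{k}(\sigma_j-\sigma_{j-1})^2\le\beta^2\sigma_j^2 .$$

These terms contribute at most $J\beta^2\le1/32$ to (5). Each of the other $K$ terms is at most

$$(\exp(\alpha)-1)^2\,\frac{n+k}{1+k}\le(1.1\alpha)^2\,\frac{2n}{k},$$

so together they contribute at most $2.42/80<1/32$. □

### 2.2. Analysis of a truncated process

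To apply a fixed point theorem, we need a process that is defined for every $u$. Let $q^j$ be the vector $q$ of Step $j$, and let $\hat q^j$ be its projection onto the box $[-f^j/2,\,f^j/2]$. The *truncated process* is Algorithm 1 with $\hat q^j$ in place of $q^j$ in (2).

Its iterates may violate the equality constraints. They are positive, however, so the next vector $q$ is well defined and satisfies (1). The projection onto the kernel of $AD$ is continuous in $d>0$, and hence every $q^j$ is continuous in $u$. Define the *load* of coordinate $i$ in the truncated process as

$$\Lambda_i(u)=\sum_{j=1}^{J+K}\big(q_i^j/f_i^j\big)^2 .$$

If no load exceeds $1/4$, then nothing is ever truncated and the process coincides with Algorithm 1. The next lemma bounds the loads on average.

**Lemma 2.2.** *For every $u\in\Omega$,*

$$u^{\rm T}\Lambda(u)<k/4\qquad\text{and}\qquad e^{\rm T}\Lambda(u)<(1+k)/4 .$$

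**Proof:** The iterates satisfy $(v^j)^2=(f^j)^2-(\hat q^j)^2$. Therefore

$$\tfrac{\sqrt3}{2}f^j\le v^j\le f^j,\qquad f^j-v^j=\frac{(\hat q^j)^2}{f^j+v^j}\le\frac{|q^j|}{3}. \tag{6}$$

With $q^0=0$, relations (1) and (6) give

$$\|q^j\|=\|f^j-v^{j-1}\|\le\|f^j-f^{j-1}\|+\tfrac13\|q^{j-1}\|. \tag{7}$$

Put $a_j=\|q^j\|/\sigma_j$ and $g_j=\|f^j-f^{j-1}\|/\sigma_j$. Since $\sigma_{j-1}/\sigma_j\le3/2$, we have $a_j\le g_j+a_{j-1}/2$. Taking the Euclidean norm over $j$ yields $\|a\|\le\|g\|+\|a\|/2$. By (5), it follows that $\|a\|^2<1/4$. Finally, (4) gives $u^{\rm T}\Lambda(u)\le k\|a\|^2$ and $e^{\rm T}\Lambda(u)\le(1+k)\|a\|^2$. □

### 2.3. The main result

We now choose $u$ so that the extra weight sits only on coordinates of largest load. For such a vector, the bound on the average becomes a bound on the maximum.

**Theorem 2.1.** *Let $(x^0,s^0)$ be on the central path of* (P) *and* (D)*, let $\epsilon\in(0,1)$, and let $1\le k\le n$ be an integer. There exists $u\in\Omega$, with at most $k$ nonzero components, for which all iterates of Algorithm 1 are strictly feasible and the gap is at most $\epsilon\,(x^0)^{\rm T}s^0$ after*

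$$J+K=\lceil 8\ln^2(1+k)\rceil+\Big\lceil \frac{20n}{k}\ln^2\frac2\epsilon\Big\rceil$$

*iterations. The last $K$ steps lie in $\mathcal T(e+u,3)$, and they start from a gap of at least $\frac34(x^0)^{\rm T}s^0$.*

**Proof:** We use the standard existence argument for variational inequalities [9]. Let $\Pi$ be the Euclidean projection onto $\Omega$. By Brouwer's theorem, the continuous map

$$u\mapsto\Pi\big(u+\Lambda(u)-e/4\big)$$

has a fixed point $u\in\Omega$. By the optimality condition for a projection, this $u$ maximizes the linear function $u'\mapsto(\Lambda(u)-e/4)^{\rm T}u'$ over $\Omega$.

Suppose that some load exceeds $1/4$. Then the maximum is positive, and every maximizer has component sum $k$. Hence $u^{\rm T}\Lambda(u)>e^{\rm T}u/4=k/4$, contradicting Lemma 2.2.

Thus $\Lambda(u)\le e/4$. No truncation occurs, and Algorithm 1 has strictly feasible iterates. By (6), the gap after Step $J$ is at least $3n/4$, and the final gap is at most

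$$\|f^{J+K}\|^2\le(\epsilon/2)(n+k)\le\epsilon n .$$

Since $u$ is a maximizer, $u_i>0$ implies $\Lambda_i(u)=1/4$. By the second inequality of Lemma 2.2, fewer than $1+k$ indices have this property.

For $j>J$, (6) gives $\frac{\sqrt3}2f^j\le v^{j-1}\le\exp(\alpha)f^j$. By (3), the products along Step $j$ lie between $\frac12(f^j)^2$ and $\exp(2\alpha)(f^j)^2$. The step therefore stays in $\mathcal T(e+u,3)$. □

In terms of the width of the region, $K=\mathcal O(\ln^2(2/\epsilon)/(1-\theta_k))$, with no further dependence on $n$.

The proof uses only the inequality $\|q\|\le\|f-v\|$, which holds whenever $p_x^{\rm T}p_s\ge0$. The theorem is therefore also valid for monotone linear complementarity problems, and in particular for convex quadratic programs.

Strict feasibility of the run persists under small changes of $u$ in $\Omega$, so the same iteration bound is attained with rational weights. A path with rational weights is the ordinary central path of (D) after its inequalities have been repeated in proportion to the weights. Redundancy, which is known to make the central path long [6, 7], can thus also make it short, and it can do so for every linear program.

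## 3. Lower bounds for tracing a ray

We now show that the factor $n/k$, the square of the logarithm, and the dependence of the weights on the objective are all needed. Throughout this section,

$$\Gamma\ge1,\qquad \gamma=10^{-6}\Gamma^{-2},\qquad \ell=\ln(1/\epsilon),\qquad 1/\gamma\le\ell\le\sqrt n. \tag{8}$$

### 3.1. A family of programs

Let $N$ be an integer with $\lfloor\ell\rfloor\le N\le\gamma\sqrt n\,\ell$. Put

$$a=\Big\lceil\frac{k}{16N}\Big\rceil,\qquad h=\frac{\ell}{4(N+1)},\qquad \tau_j=\exp(-jh),\qquad \delta_j=\tau_j-\tau_{j+1}.$$

Then $\ell/(8N)\le h\le1/4$, $\ \delta_j\ge h\tau_j/2$, $\ \tau_{N+1}=\epsilon^{1/4}$, and $aN\le k/16+N\le n/4$.

For each *level* $j=1,\dots,N$, choose positive costs $\delta_{j1},\dots,\delta_{ja}$ with sum $\delta_j$. Consider the program

$$\begin{array}{ll}\text{minimize}&\tau_{N+1}\,t+\sum_{j,l}\delta_{jl}z_{jl}\\[2pt] \text{subject to}&z_{jl}\ge t-\tau_j,\quad z_{jl}\ge0\qquad(1\le j\le N,\ 1\le l\le a),\\[2pt] &t\ge0\qquad(\text{repeated } n-2aN\ge n/2\text{ times}).\end{array} \tag{9}$$

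After a change of sign in the objective, this is a program (D) with $n$ inequalities and optimal value 0. The variables of (P) are the multipliers $\lambda_{jl}$, $\lambda'_{jl}$ and $\pi_i$ of the three kinds of constraints. They satisfy

$$\lambda_{jl}+\lambda'_{jl}=\delta_{jl},\qquad \sum_i\pi_i=\tau_{N+1}+\sum_{j,l}\lambda_{jl}. \tag{10}$$

Both programs are strictly feasible. Inside a tube, the variable $t$ is tied to the gap.

**Lemma 3.1.** *Let $w=e+u$ with $u\in\Omega$. For a pair in $\mathcal T(w,\Gamma)$ with gap $g$, put $\mu=\min_i x_is_i/w_i$. Then*

$$\tfrac14\min(t,1)^2\le g\le2\Gamma n\mu,\qquad n\mu\le36\,\Gamma\, t\max(t,\tau_{N+1}).$$

**Proof:** First, $g\le\Gamma\mu\, e^{\rm T}w\le2\Gamma n\mu$. By weak duality, $g$ is at least the objective value in (9), which is at least

$$\phi(t)=\tau_{N+1}t+\sum_j\delta_j\max(0,t-\tau_j).$$

This function is increasing and vanishes at 0. Its slope at $t\in(0,1)$ is at least $\exp(-h)t\ge t/2$. The lower bound on $g$ follows.

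The copies of $t\ge0$ give $n\mu/2\le t\sum_i\pi_i$. We estimate the right side by (10). At a level with $\tau_j>9\Gamma t$, the slack belonging to $\lambda_{jl}$ is at least $8\Gamma t$. These levels therefore contribute at most $g/(8\Gamma)\le n\mu/4$ to $t\sum_i\pi_i$. At the other levels we use $\sum_l\lambda_{jl}\le\delta_j$. Together with $\tau_{N+1}$, these $\delta_j$ telescope to at most $\max(9\Gamma t,\tau_{N+1})$. Hence $n\mu/4\le9\Gamma t\max(t,\tau_{N+1})$. □

### 3.2. The number of segments

Put $g_0=144\Gamma^2$. Let $S(w)$ be the least number of segments of a polygonal curve in $\mathcal T(w,\Gamma)$ that leads from a gap of at least $g_0/2$ to a gap of at most $\epsilon g_0$.

**Theorem 3.1.** *Assume* (8) *and let $1\le k\le n$.*

*(i) There is a program* (D) *with $n$ inequalities such that, for every $u\in\Omega$,*

$$S(e+u)\ge\frac\gamma8\min\Big\{\sqrt n\,\ell,\ \frac{n\ell^2}{k}\Big\}.$$

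*(ii) There is a system of $n$ inequalities such that, for every $u\in\Omega$, some objective gives $S(e+u)\ge\frac\gamma8\sqrt n\,\ell$.*

**Proof:** We use (9). In case (i) let $N=\lfloor\gamma\min\{\sqrt n\,\ell,\,n\ell^2/k\}\rfloor$, and in case (ii) let $N=\lfloor\gamma\sqrt n\,\ell\rfloor$. By (8), both values are at least $\lfloor\ell\rfloor$.

Fix $u\in\Omega$. Call level $j$ *light* if, for some $l$, both constraints on $z_{jl}$ have weight at most 33. Select one such $l$ for each light level. Any other level carries more than $32a$ of the extra weight $u$. There are at most $k/(32a)\le N/2$ such levels, so at least $N/2$ levels are light.

In case (i) take $\delta_{jl}=\delta_j/a$, which does not depend on $u$, and put $a'=a$. In case (ii) give each selected variable a cost of at least $\delta_j/2$, and put $a'=2$. In both cases a selected variable has cost at least $\delta_j/a'$, and

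$$a'/h^2\le5\gamma n. \tag{11}$$

Indeed, the left side is at most $(64N^2+4kN)/\ell^2\le(64\gamma^2+4\gamma)n$ in case (i), and at most $128\gamma^2n$ in case (ii).

Consider a curve as in the definition of $S(e+u)$. By Lemma 3.1 it starts with $t\ge1=\tau_0$, and it ends with $t\le24\Gamma\sqrt\epsilon\le\tau_{N+1}$. We claim that, for each light level $j$, the curve has a vertex with $\tau_{j+1}<t<\tau_{j-1}$.

Otherwise a single segment covers this interval, including the values $t=\tau_j\pm\delta_j$. On that segment the selected variable $z_{jl}$ is an affine function of $t$. It is at least 0 at $\tau_j-\delta_j$ and at least $\delta_j$ at $\tau_j+\delta_j$, so it is at least $\delta_j/2$ at $\tau_j$. At $t=\tau_j$ both of its constraints have slack $z_{jl}$. From (10) and Lemma 3.1 we obtain

$$\frac{h^2\tau_j^2}{8a'}\le\frac{\delta_j^2}{2a'}\le(\lambda_{jl}+\lambda'_{jl})z_{jl}\le66\,\Gamma\mu\le\frac{2376\,\Gamma^2\tau_j^2}{n}.$$

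This says that $n\le19008\,\Gamma^2a'/h^2$. By (11) the right side is less than $n/10$, a contradiction.

Each vertex serves at most two levels. The curve therefore has at least $N/4$ interior vertices, and both statements follow. □

These bounds are attained for $\Gamma=3$. Theorem 2.1, applied from the central point with gap $g_0$, gives a ray with $S(e+u)=\mathcal O(n\ell^2/k)$. The classical short step method gives $S(e)=\mathcal O(\sqrt n\,\ell)$; this also follows from (7) with targets $\exp(-j/(5\sqrt n))\,e$.

## 4. One barrier for all objectives

By Theorem 3.1(ii), no ray of $\mathcal C(\theta_k)$ need be short for all objectives. Central regions contain other curves, however. Since $\sqrt{x_is_i}$ is concave, an average of central points with parameters $\mu_l$ and coefficients $\pi_l$ satisfies

$$v\ge\Big(\sum_l\pi_l\sqrt{\mu_l}\Big)e,\qquad \|v\|^2=n\sum_l\pi_l\mu_l .$$

A moving average of the central path thus lies in a central region whose width depends only on the averaging window. We show that a repeated moving average is very smooth, and that it is the central path of another barrier. The argument applies to the maximization of $b^{\rm T}y$ over any compact convex set $Q\subset\mathbb R^m$ with nonempty interior.

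### 4.1. A basic property of self-concordant barriers

A $C^3$ function $F$ on an open convex set is *self-concordant* if its Hessian is positive definite, it tends to infinity at the boundary, and

$$|D^3F(y)[p,p,p]|\le2\|p\|_y^3,\qquad\text{where }\ \|p\|_y^2=p^{\rm T}\nabla^2F(y)p .$$

It is a *$\nu$-barrier* for $Q$ if, in addition, its domain is the interior of $Q$ and $\nabla F^{\rm T}(\nabla^2F)^{-1}\nabla F\le\nu$. In that case $\nu\ge1$. We use the following standard facts [14, 15, 16]. In the first two, $\rho=\|y'-y\|_y$.

- **(S1)** If $\rho<1$, then $y'$ is in the domain and $\|\cdot\|_{y'}\le\|\cdot\|_y/(1-\rho)$.
- **(S2)** For $y,y'$ in the domain, $(\nabla F(y')-\nabla F(y))^{\rm T}(y'-y)\ge\rho^2/(1+\rho)$.
- **(S3)** The conjugate $F^*$ is finite exactly on the range of $\nabla F$, and it is self-concordant there. The two gradients are inverse maps, and the Hessians at corresponding points are inverse matrices.
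- **(S4)** If $\nabla F(\bar y)=\xi$ and $\rho=\|y-\bar y\|_{\bar y}<1/4$, then the Newton iterate $y^+=y-\nabla^2F(y)^{-1}(\nabla F(y)-\xi)$ satisfies $\|y^+-\bar y\|_{\bar y}\le4\rho^2$.
- **(S5)** For a $\nu$-barrier, $\nabla F(y)^{\rm T}(y'-y)\le\nu$ for all $y'\in Q$.

Fix a $\nu$-barrier $G$ for $Q$. From now on, local norms refer to $G$ unless $F$ is indicated. As $Q$ is bounded, $G^*$ is finite everywhere. Write

$$z(\xi)=\nabla G^*(\xi),\qquad H(\xi)=\nabla^2G^*(\xi).$$

The central path of $G$ is $t\mapsto z(tb)$, and the barrier inequality reads $\xi^{\rm T}H(\xi)\xi\le\nu$.

**Lemma 4.1.** *Let $\xi\in\mathbb R^m$, $t>0$ and $\kappa=5\nu\max(1,1/t)$. Then*

$$\|z(t\xi)-z(\xi)\|_{z(\xi)}\le\kappa,\qquad \|\cdot\|_{z(\xi)}\le\kappa\|\cdot\|_{z(t\xi)},\qquad H(t\xi)\preceq\kappa^2H(\xi).$$

**Proof:** Put $z=z(\xi)$ and $z'=z(t\xi)$. For $y\in Q$, let $\rho=\|y-z\|_z$ and $y'=(y+z)/2$. By (S5) at $y'$ and by (S2),

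$$\nu\ge\nabla G(y')^{\rm T}(y'-z)\ge\tfrac12\xi^{\rm T}(y-z)+\tfrac12\rho-1 .$$

Hence

$$\|y-z\|_z\le4\nu+\xi^{\rm T}(z-y)\qquad\text{for all }y\in Q. \tag{12}$$

By (S5) at $z'$ we have $\xi^{\rm T}(z-z')\le\nu/t$. Taking $y=z'$ in (12) gives the first claim. If $\|p\|_{z'}<1$, then $z'\pm p\in Q$. Adding (12) for these two points gives $2\|p\|_z\le2\kappa$, which proves the second claim. The third follows by inverting the Hessians. □

### 4.2. The averaged barrier

Put

$$h=\tfrac1{200},\quad r=\lceil4\ln\nu\rceil+20,\quad R=16r+1,\quad E=\exp(8rh),\quad M=5\nu E\sqrt R .$$

Let $(\pi_l)_{|l|\le8r}$ be the distribution of a sum of $r$ independent variables, each uniform on $\{-8,\dots,8\}$. This distribution is symmetric and unimodal, so $\pi_0\ge1/R$. Define

$$\Phi(\xi)=\sum_l\pi_l\exp(-lh)\,G^*(\exp(lh)\xi),\qquad F=M^2\Phi^* .$$

By the formula for the conjugate of a sum,

$$F(y)=M^2\min\Big\{\sum_l\pi_l\exp(-lh)\,G(y_l)\ \Big|\ \sum_l\pi_ly_l=y\Big\}. \tag{13}$$

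The objective $b$ plays no role in this definition.

**Lemma 4.2.** *The function $F$ is a barrier for $Q$ with parameter $M^2E\nu=\mathcal O(\nu^4)$. Moreover,*

$$H(\xi)/R\preceq\nabla^2\Phi(\xi)\preceq25\nu^2E\,H(\xi). \tag{14}$$

**Proof:** We have $\nabla^2\Phi(\xi)=\sum_l\pi_l\exp(lh)H(\exp(lh)\xi)$. The term $l=0$ gives the lower bound in (14), and Lemma 4.1 gives the upper bound.

For a direction $p$, put $a_l=p^{\rm T}H(\exp(lh)\xi)p$ and $a=p^{\rm T}\nabla^2\Phi(\xi)p$. By Lemma 4.1 and (14),

$$\exp(lh)\sqrt{a_l}\le5\nu E\sqrt{a_0}\le M\sqrt a .$$

Since $G^*$ is self-concordant,

$$|D^3\Phi(\xi)[p,p,p]|\le2\sum_l\pi_l\exp(2lh)\,a_l^{3/2}\le2Ma^{3/2}.$$

It follows that $\Psi(\xi)=M^2\Phi(\xi/M^2)$ is self-concordant. By (S3), so is its conjugate, which is $F$.

Every gradient of $\Psi$ is an average of interior points of $Q$. Conversely, (13) is finite at every interior point, as one sees by taking all $y_l=y$. The domain of $F$ is therefore the interior of $Q$. Finally, at $y=\nabla\Phi(\xi)$,

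$$\nabla F^{\rm T}(\nabla^2F)^{-1}\nabla F=M^2\,\xi^{\rm T}\nabla^2\Phi(\xi)\xi\le M^2\sum_l\pi_l\exp(-lh)\,\nu\le M^2E\nu .$$

This equals $25\nu^3E^3R$, where $E^3=\mathcal O(\nu^{0.48})$ and $R=\mathcal O(\ln 2\nu)$. □

### 4.3. Following the averaged path

The barriers $F$ and $G$ have the same analytic center $y^{\rm c}=z(0)$. Write $\|\xi\|_*^2=\xi^{\rm T}H(0)\xi$. For $b\ne0$, put

$$\eta=17^{-r},\qquad \xi^j=\exp(jh)\,\frac{\eta\,b}{4E\|b\|_*}\qquad(j\in\mathbb Z).$$

**Algorithm 2.**

*Input:* the barrier $F$, its analytic center $y^{\rm c}$, and an objective $b\ne0$.

*Step 0.* Set $y^j=y^{\rm c}$ for all $j\le0$.

*Step $j$, for $j=1,2,\dots$.* Extrapolate from the last $r$ iterates and take one Newton step:

$$\hat y=\sum_{i=1}^r(-1)^{i+1}\binom ri y^{j-i},\qquad y^j=\hat y-\nabla^2F(\hat y)^{-1}\big(\nabla F(\hat y)-M^2\xi^j\big).$$

The path parameter grows by the constant factor $\exp(h)$ in every iteration. Let $z^j=z(\xi^j)$, and abbreviate $\|\cdot\|_{z^j}$ to $\|\cdot\|_j$. Step $j$ aims at the point

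$$\bar y^j=\nabla\Phi(\xi^j)=\sum_l\pi_lz^{j+l}$$

of the central path of $F$. As $\nabla^2F(\bar y^j)=M^2\nabla^2\Phi(\xi^j)^{-1}$, relation (14) yields

$$\|\cdot\|_j\le\|\cdot\|_{F,\bar y^j}\le M\sqrt R\,\|\cdot\|_j . \tag{15}$$

With $B=5\nu\exp(9rh)$, Lemma 4.1 gives

$$\|z^i-z^j\|_j\le B\quad\text{and}\quad\|\cdot\|_j\le B\|\cdot\|_i\qquad\text{for }|i-j|\le9r. \tag{16}$$

The next lemma shows that the $r$-th differences of the averaged path are very small.

**Lemma 4.3.** *For every $j$,*

$$\Big\|\sum_{i=0}^r(-1)^i\binom ri\bar y^{j-i}\Big\|_j\le2^r\eta B .$$

**Proof:** The sequence $(\bar y^j)$ arises from $(z^j)$ by applying a centered 17-term moving average $r$ times. One such average, followed by one backward difference, sends $z^j$ to $(z^{j+8}-z^{j-9})/17$. These operations commute, so the sum in the lemma equals

$$\eta\sum_{i=0}^r(-1)^i\binom ri z^{j+8r-17i}.$$

The coefficients add up to zero. We may therefore subtract $z^j$ from each point and apply (16). □

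**Theorem 4.1.** *Let $Q\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $G$ be a $\nu$-barrier for $Q$. Let $F$ be the $\mathcal O(\nu^4)$-barrier* (13)*. For every $b\ne0$ and $\epsilon\in(0,1)$, Algorithm 2, run with exact derivatives of $F$, generates only interior points of $Q$. If $y^*$ maximizes $b^{\rm T}y$ over $Q$, then*

$$b^{\rm T}(y^*-y^j)\le\epsilon\; b^{\rm T}(y^*-y^{\rm c})$$

*after $j=\mathcal O(\ln(2\nu/\epsilon))$ iterations.*

**Proof:** We first check that

$$4BM\sqrt R=100\,\nu^2R\exp(17rh)\le2^r. \tag{17}$$

We have $\ln100<4.7$, $\ 2\ln\nu\le r/2-10$ and $\ln R\le0.1r+4.1$. The logarithm of the middle expression is therefore below $0.685r<r\ln2$.

Next we prove by induction that

$$\|y^j-\bar y^j\|_j\le\eta\qquad\text{for all } j. \tag{18}$$

For $i\le8r$ we have $\|\xi^i\|_*\le\eta/4$, so (S2) gives $\|z^i-y^{\rm c}\|_{y^{\rm c}}\le\eta/2$. For $j\le0$ it follows that $\|\bar y^j-y^{\rm c}\|_{y^{\rm c}}\le\eta/2$ and, by (S1), that $\|\cdot\|_j\le2\|\cdot\|_{y^{\rm c}}$. Hence (18) holds for $j\le0$.

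Let $j\ge1$, and assume (18) for all smaller indices. Then

$$\hat y-\bar y^j=\sum_{i=1}^r(-1)^{i+1}\binom ri\big(y^{j-i}-\bar y^{j-i}\big)-\sum_{i=0}^r(-1)^i\binom ri\bar y^{j-i}.$$

By (16) and Lemma 4.3, each of the two sums has norm at most $2^r\eta B$ in $\|\cdot\|_j$. With (15) and (17) we obtain

$$\rho:=\|\hat y-\bar y^j\|_{F,\bar y^j}\le2^{r+1}\eta BM\sqrt R\le\tfrac12\,4^r\eta<\tfrac14 .$$

Thus $\hat y$ is interior by (S1). By (S4) and (15),

$$\|y^j-\bar y^j\|_j\le\|y^j-\bar y^j\|_{F,\bar y^j}\le4\rho^2\le16^r\eta^2\le\eta .$$

This proves (18), and it shows that $y^j$ is interior.

It remains to estimate the objective. By (S5), $(\xi^j)^{\rm T}(y^*-z^{j+l})\le\nu\exp(-lh)\le\nu E$ for $|l|\le8r$. By (18) and the barrier inequality, $(\xi^j)^{\rm T}(\bar y^j-y^j)\le\sqrt\nu\,\eta$. Hence $(\xi^j)^{\rm T}(y^*-y^j)\le2\nu E$. On the other hand, (S1) gives

$$(\xi^j)^{\rm T}(y^*-y^{\rm c})\ge\|\xi^j\|_*=\exp(jh)\,\eta/(4E).$$

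The relative error is therefore at most $8\nu E^2\,17^r\exp(-j/200)$. Since $r=\mathcal O(\ln2\nu)$, the theorem follows. □

Taking for $G$ the universal barrier, whose parameter is $\mathcal O(m)$ [15], we obtain the third result of the introduction. For a polytope with $n$ inequalities one may take the logarithmic barrier, with $\nu=n$. Then (13) is a weighted logarithmic barrier on $\mathcal O(\ln n)$ copies of the polytope, minimized over the copies.

## 5. Concluding remarks

A wide central region does contain better paths than the central path. Its best ray can be traced in a number of ordinary Newton steps that depends only on the width of the region and on the accuracy. A polynomial lower bound at moderate accuracy must therefore rest on how the weights or the barrier are chosen, or on the cost of computing them. No single linear program is hard for all choices.

Two questions remain open. First, we do not know how to find the weights of Theorem 2.1 in polynomial time, although a candidate can be checked by one run of Algorithm 1. Second, those weights raise the barrier parameter only from $n$ to at most $n+k$, whereas our bound for the averaged barrier is $\mathcal O(\nu^4)$. We do not know whether a single barrier with a parameter nearly linear in the dimension can have a polylogarithmic iteration bound for all objectives.

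## References

[1] Ai, W. and Zhang, S., "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP," *SIAM Journal on Optimization* 16 (2005) 400-417.

[2] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M., "Log-barrier interior point methods are not strongly polynomial," arXiv:1708.01544, 2017.

[3] Allamigeon, X., Gaubert, S. and Vandame, N., "No self-concordant barrier interior point method is strongly polynomial," arXiv:2201.02186, 2022.

[4] Bubeck, S. and Eldan, R., "The entropic barrier: exponential families, log-concave geometry, and self-concordance," *Mathematics of Operations Research* 44 (2019) 264-276.

[5] Darvay, Zs., "A weighted-path-following method for linear optimization," *Studia Universitatis Babeş-Bolyai, Informatica* 47 (2002) 3-12.

[6] Deza, A., Nematollahi, E., Peyghami, R. and Terlaky, T., "The central path visits all the vertices of the Klee-Minty cube," *Optimization Methods and Software* 21 (2006) 851-865.

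[7] Deza, A., Nematollahi, E. and Terlaky, T., "How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1-14.

[8] Fiacco, A.V. and McCormick, G.P., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[9] Hartman, P. and Stampacchia, G., "On some non-linear elliptic differential-functional equations," *Acta Mathematica* 115 (1966) 271-310.

[10] Jansen, B., Roos, C., Terlaky, T. and Vial, J.-Ph., "Primal-dual target-following algorithms for linear programming," *Annals of Operations Research* 62 (1996) 197-231.

[11] Kojima, M., Megiddo, N., Noma, T. and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer-Verlag, Berlin, 1991.

[12] Lee, Y.T. and Sidford, A., "Solving linear programs with sqrt(rank) linear system solves," arXiv:1910.08033, 2019.

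[13] Mądry, A., "Navigating central path with electrical flows: from flows to matchings, and back," *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science* (2013) 253-262.

[14] Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[15] Nesterov, Yu. and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[16] Renegar, J., *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, Philadelphia, 2001.

[17] Sturm, J.F. and Zhang, S., "On a wide region of centers and primal-dual interior point algorithms for linear programming," *Mathematics of Operations Research* 22 (1997) 408-431.

[18] Vladu, A., "Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices," arXiv:2504.20619, 2025.

[19] Ye, Y., Todd, M.J. and Mizuno, S., "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53-67.
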